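# Graph selection without sparsity in contractive VAR(1) models with independent non-Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a first-order vector autoregression with $p$ series and $n$ observations. The transition matrix has spectral norm at most $c<1$ and is otherwise arbitrary. The errors are independent across time and components, have bounded fourth moments, and satisfy a quantitative non-Gaussianity condition. We show that all $p^2$ coefficients can be estimated simultaneously at the rate $\sqrt{\log(np)/n}$, with no sparsity or symmetry. Thresholding then selects, with high probability, every edge above a constant multiple of this level and no false edge. For fixed values of the constants in the assumptions, the estimator runs in polynomial time. When $p\ge n$, its rate is optimal for smooth laws such as the logistic. With Gaussian errors, in contrast, an edge of constant size cannot be reliably detected when $n=o(\sqrt p)$. Hence, for i.i.d. errors with four moments, $n^2=o(p)$ and $\log p=o(n)$, uniformly consistent entrywise estimation is possible if and only if the error law is not Gaussian.

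**Keywords:** graph selection, high-dimensional time series, minimax rate, non-Gaussian errors, non-sparse models, vector autoregression.

## 1 Introduction

Which edges of a large vector autoregression (VAR) can be recovered from a short sample when the network is not sparse? This question underlies the $\varepsilon$-admissible subsets (EAS) approach of Williams, Xie and Hannig (2019). Those authors bound the spectral norm of the transition matrix and assume no sparsity. They argue that the sensible target in high dimensions is a subgraph of the oracle graph with the negligible edges removed. Their consistency theorem, however, needs at least $p^{30}=o(n)$. They attribute the polynomial restriction to covering independent non-Gaussian errors with four moments, and they associate results for $p>n$ with Gaussian tails.

This paper shows that, without sparsity, the roles are reversed. Consider observations $X^{(0)},\dots,X^{(n)}\in\mathbb R^p$ from
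$$
X^{(t)}=AX^{(t-1)}+U^{(t)},\qquad \|A\|_2\le c<1, \tag{1.1}
$$
where the $U^{(t)}$ are i.i.d. and have independent, centered components with bounded fourth moments. Write
$$
G_o:=\{(j,k):A_{jk}\ne0\},\qquad G_\varepsilon:=\{(j,k):|A_{jk}|>\varepsilon\},\qquad \delta:=\sqrt{\log(np)/n}.
$$

Suppose that the error components are uniformly non-Gaussian in the sense of Condition 3.2. We construct an estimator with $\max_{j,k}|\widehat A_{jk}-A_{jk}|\le C\delta$, and hence a graph with $G_{2C\delta}\subseteq\widehat G\subseteq G_o$, with high probability (Theorem 3.7 and Corollary 3.8). The estimator uses the constants in the conditions but not the error laws. All $p^2$ entries of $A$ may be nonzero, and $\log p$ may be almost of order $n$.

Every non-Gaussian law with four moments satisfies the condition for some constants. For Gaussian errors, no procedure has such a guarantee when $n=o(\sqrt p)$ (Theorem 3.11). If only the error of series $k$ is known to be non-Gaussian, the edges leaving series $k$ can still be estimated at the rate $\delta^{2/3}$ (Theorem 3.10).

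The obstacle in a dense model is that many weak edges can add up to a strong confounder. Let $W=\sum_a w_aU_a$ and $Z=U_0+\sum_{a\neq0}r_aU_a$ be linear forms in independent, standardized errors with fourth cumulant $\kappa$. Then
$$
\operatorname{cov}(W,Z)=w_0+\sum_{a\ne0}w_ar_a,\qquad \operatorname{cum}(W,Z,Z,Z)=\kappa\Big(w_0+\sum_{a\ne0}w_ar_a^3\Big).
$$
If $w$ and $r$ have bounded Euclidean norm and $\max_a|r_a|\le\lambda$, the first sum can be of order one, whereas the second is $O(\lambda^2)$. So the past of a series need not be predicted. It is enough to filter the series until its dependence on past errors is spread thinly. We prove that the bound on $\|A\|_2$ always provides a *sparse* filter with this property, however dense $A$ is, and that a convex program finds a filter that serves equally well.

The guarantees known to us with logarithmic dependence on $p$ require structure in $A$. Basu and Michailidis (2015), Han, Lu and Liu (2015) and Ghosh, Khare and Michailidis (2021) use sparsity or $L_1$ bounds. The closest result for dense matrices is that of Vu, Lokhov and Vuffray (2025), who obtain entrywise recovery from $O(\log p)$ observations when $A$ is symmetric. With isotropic errors, a symmetric $A$ is a linear function of autocovariances; see also Chen, Wang and Shen (2022). Dense regression with unknown design covariance is studied by Verzelen and Gassiat (2018), Kong and Valiant (2018) and Lu (2026). Our Gaussian lower bound is in the spirit of the first two of these papers.

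Identification through non-Gaussianity goes back at least to Geary (1942). It is the basis of independent component analysis (Comon 1994), where Yeredor (2000) used derivatives of the log characteristic function. It has been applied to VAR models of fixed dimension (Hyvärinen et al. 2010; Geiger et al. 2015) and to sparse high-dimensional causal graphs (Wang and Drton 2020). Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) showed that non-Gaussian noise permits estimating equations that are insensitive to nuisance error at higher order. Our last step is of that kind. Their rates are driven by consistent estimates of the nuisance regressions, whereas our filters need not be consistent predictors.

Section 2 constructs the estimators. Section 3 gives the conditions and results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Methodology

Throughout, $n,p\ge2$, $q\ge4$ is an integer, and the data are scaled so that $E|U_j^{(t)}|^q\le1$ for all $j$. Set
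$$
\rho:=\sqrt c,\qquad \beta:=(1-\rho)^{-1},\qquad R:=3\beta^2 ,
$$
and fix $\tau\in(0,1/R]$ and $\gamma>0$. The letter $C$ denotes constants that depend only on $(c,q,\tau,\gamma)$. Population quantities refer to the stationary solution of (1.1).

A *filter* is a sequence $v=(v_0,v_1,\dots)$ of vectors in $\mathbb R^p$, with entries $v_{h,j}$. The norms $\|v\|_1$, $\|v\|_2$ and $\|v\|_\infty$ are taken over all entries. Let $\mathcal H$ be the Hilbert space of filters with inner product
$$
\langle u,v\rangle_\rho:=\sum_{h\ge0}\rho^{-2h}u_h'v_h ,
$$
so that $\|v\|_\infty\le\|v\|_2\le\|v\|_\rho$. Let
$$
\mathcal H_+:=\{v\in\mathcal H:v_0=0\},\qquad \mathcal V:=\{v\in\mathcal H_+:\|v\|_\rho\le2\beta\}.
$$
We identify the basis vector $e_k$ with the filter $(e_k,0,0,\dots)$.

Write $X^{(t)}[v]:=\sum_hv_h'X^{(t-h)}$, and define $U^{(t)}[v]$ in the same way. The moving average representation of (1.1) gives
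$$
X^{(t)}[v]=U^{(t)}[Bv],\qquad B:=(I-S)^{-1},\qquad (Sv)_0:=0,\quad (Sv)_h:=A'v_{h-1}.
$$
We call $Bv$ the *loadings* of the filtered series. Both $S$ and $B$ preserve $\mathcal H_+$, and $S$ has norm at most $c/\rho=\rho$. For $y=Bv$ we have $2\langle v,y\rangle_\rho-\|v\|_\rho^2=\|y\|_\rho^2-\|Sy\|_\rho^2\ge0$. Therefore
$$
\|Bv\|_\rho\le\beta\|v\|_\rho,\qquad \langle v,Bv\rangle_\rho\ge\tfrac12\|v\|_\rho^2 . \tag{2.1}
$$

For $v\in\mathcal V$, define the residual series
$$
Z_k^{(t)}(v):=X_k^{(t)}-X^{(t)}[v]=U_k^{(t)}+U^{(t)}[r_k(v)],\qquad r_k(v):=B(e_k-v)-e_k\in\mathcal H_+ .
$$
By (2.1), $\|r_k(v)\|_\rho\le\|e_k+r_k(v)\|_\rho\le R$.

**Definition 2.1.** A filter $v\in\mathcal V$ is *$\eta$-flattening* for series $k$ if $\|r_k(v)\|_\infty\le\eta$.

To work with only four moments, we replace cumulants by a contrast built from characteristic functions. Define $a_0,\dots,a_{q-2}$ by $\sum_la_lx^l=\prod_{m=1}^{q-2}(1-2^mx)$. For $|s|\le1$ put
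$$
m_j(s):=\frac{E(U_je^{\mathrm isU_j})}{E(e^{\mathrm isU_j})},\qquad g_j(s):=\sum_la_l\,m_j(2^{-l}s).
$$
For $q=4$ this is $g_j(s)=m_j(s)-6m_j(s/2)+8m_j(s/4)$. Lemma 3.13 gives a constant $C_q$, depending only on $q$, such that
$$
|g_j(s)|\le C_q|s|^{q-1}. \tag{2.2}
$$

For $W=U^{(t)}[w]$ and $Z=U^{(t)}[z]$ with $\|w\|_2<\infty$ and $\|z\|_2\le R$, define
$$
\mathcal L(W,Z):=\sum_la_l\,\frac{E\big(We^{\mathrm i2^{-l}\tau Z}\big)}{E\big(e^{\mathrm i2^{-l}\tau Z}\big)} . \tag{2.3}
$$
All denominators above have modulus at least $1/2$, because $|Ee^{\mathrm iY}-1|\le EY^2/2$ for centered $Y$. By independence,
$$
E\big(U_j^{(t-h)}e^{\mathrm isZ}\big)=m_j(sz_{h,j})\,Ee^{\mathrm isZ}\qquad(|s|\le\tau).
$$
Summing over $(h,j)$ gives
$$
\mathcal L(W,Z)=\sum_{h,j}w_{h,j}\,g_j(\tau z_{h,j}). \tag{2.4}
$$

Let $n_0:=\lfloor n/6\rfloor$ and $T_\nu:=\{(2\nu-1)n_0+1,\dots,2\nu n_0\}$ for $\nu=1,2,3$. We estimate an expectation on $T_\nu$ by the median of the sample means over $N$ consecutive blocks of length $\lfloor n_0/N\rfloor$, treating real and imaginary parts separately. Substitution in (2.3) defines $\widehat{\mathcal L}$. A ratio with zero denominator is set to zero. Unless stated otherwise, $N=N_0:=\lceil C_1\log(np)\rceil$ for a large constant $C_1$.

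For $\eta\in(0,1]$, let $\mathcal D(\eta)$ be the finite set of $v\in\mathcal V$ whose entries are integer multiples of $\eta^2/(\beta R)$ and whose support satisfies
$$
\sum_{(h,j):\,v_{h,j}\ne0}\rho^{-2h}\le R^2/\eta^2 . \tag{2.5}
$$
Finally, set
$$
\lambda:=\sqrt\delta,\qquad \lambda_0:=\frac{\gamma}{4C_q},\qquad L:=\Big\lceil\frac{\log(R/\lambda)}{\log(1/\rho)}\Big\rceil .
$$
If $\delta$ exceeds a small constant $\delta_0$, all our estimators return zero. Otherwise the *basic estimator* has three steps.

**Step 1 (instruments).** Take the dictionaries $\mathcal D_j:=\mathcal D(\lambda_0)$ for $j=1,\dots,p$.

**Step 2 (flattening).** Using $T_2$, form for each $k$ the convex function
$$
\widehat Q_k(v):=\max_{1\le h\le L,\ j\le p,\ u\in\mathcal D_j}\Big|\widehat{\mathcal L}\big(X_k^{(t)},Z_j^{(t-h)}(u)\big)-\sum_{l=1}^L\sum_{i=1}^pv_{l,i}\,\widehat{\mathcal L}\big(X_i^{(t-l)},Z_j^{(t-h)}(u)\big)\Big| .
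$$
Let $\widehat v_k$ minimize it, to within $\lambda$, over
$$
\mathcal K:=\{v\in\mathcal V:\ v_h=0\text{ for }h>L,\ \|v\|_1\le2\beta R/\lambda\}.
$$
This is an instrumental variable analogue of the Dantzig selector (Candès and Tao 2007).

**Step 3 (estimation).** Using $T_3$, set
$$
\widehat A_{jk}:=\operatorname{Re}\frac{\widehat{\mathcal L}\big(X_j^{(t)},Z_k^{(t-1)}(\widehat v_k)\big)}{\widehat{\mathcal L}\big(X_k^{(t)},Z_k^{(t)}(\widehat v_k)\big)} .
$$

Since $\lambda_0$ is a constant, the dictionaries have size polynomial in $p$, and Step 2 is a second-order cone program of polynomial size. The degree of the polynomial depends on $(c,q,\gamma)$ and can be large.

We also use two variants. The *two-pass estimator* avoids the large dictionary. It first runs Step 2 on $T_1$ with $\mathcal D_j=\{0\}$, which gives filters $v_j^\circ$. It then runs Steps 2 and 3 with $\mathcal D_j=\{v_j^\circ\}$. In total it solves $2p$ convex programs, each with $O(p\log n)$ variables and constraints.

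The *single-column estimator* treats one index $k$. With $\lambda_1:=\delta^{1/(q-1)}$, it takes
$$
\widehat v_k\in\operatorname*{arg\,min}_{v\in\mathcal D(\lambda_1)}\ \max_{u\in\mathcal D(\lambda_1)}\big|\widehat{\mathcal L}\big(X^{(t)}[u],Z_k^{(t)}(v)\big)\big| , \tag{2.6}
$$
computed on $T_2$ with $N=\lceil C_1\lambda_1^{-2}\log(np)\rceil$ blocks, and then applies Step 3. We make no claim about its running time.

## 3 Theoretical results

### 3.1 Conditions

The first condition collects the stability, independence and moment assumptions. The error components may have different, unknown laws and variances.

**Condition 3.1.** The transition matrix satisfies $\|A\|_2\le c$ for some $c\in(0,1)$. The process is stationary or starts at $X^{(0)}=0$. The vectors $U^{(t)}$ are i.i.d., and their components are independent with $EU_j^{(t)}=0$ and $E|U_j^{(t)}|^q\le1$.

The second condition quantifies non-Gaussianity. It is stated for one component $k$.

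**Condition 3.2.** $|g_k(\tau)|\ge\gamma$.

By Lemma 3.13, every non-Gaussian law allowed by Condition 3.1 satisfies Condition 3.2 for some $\tau\in(0,1/R]$ and $\gamma>0$. The last condition is needed only for the two-pass estimator. It allows the fourth cumulants to have either sign.

**Condition 3.3.** There is $\kappa>0$ such that, for all $j$, $E|U_j|^5\le1$ and $\kappa_j:=EU_j^4-3(EU_j^2)^2$ satisfies $|\kappa_j|\ge\kappa$.

### 3.2 Results

The main theorem rests on three lemmas. The first supplies a sparse filter, and it takes the place of a sparsity assumption on $A$.

**Lemma 3.4.** *Let $\|A\|_2\le c$ and $\eta\in(0,1]$.*

*(a) Every series has an $\eta$-flattening filter that satisfies (2.5).*

*(b) If $v\in\mathcal V$ satisfies (2.5), then some $u\in\mathcal D(\eta)$ has $\|B(u-v)\|_\rho\le\eta$. In particular, $\mathcal D(\eta)$ contains a $2\eta$-flattening filter for every series.*

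*(c) $\log|\mathcal D(\eta)|\le C\eta^{-2}\log(2p/\eta)$.*

The second lemma shows that flatness can be read from the contrasts. Let $Q_k$ denote $\widehat Q_k$ with $\mathcal L$ in place of $\widehat{\mathcal L}$.

**Lemma 3.5.** *Assume Condition 3.1, and let the $\mathcal D_j$ be finite nonempty subsets of $\mathcal V$. Then $Q_k(v)\le C_q\|r_k(v)\|_\infty$ for all $v\in\mathcal K$. Suppose also that, for every $j$, Condition 3.2 holds and $\mathcal D_j$ contains a $2\lambda_0$-flattening filter for series $j$. Then*
$$
\|r_k(v)\|_\infty\le\max\{\lambda,\ 2Q_k(v)/\gamma\}\qquad\text{for all }v\in\mathcal K .
$$

The third lemma controls the sampling error.

**Lemma 3.6.** *Assume Condition 3.1, $\delta\le\delta_0$ and $1\le N\le n/C$. Consider $F$ pairs $\big(X^{(t-l)}[u],X^{(t-h)}[v]\big)$ with $\|u\|_\rho,\|v\|_\rho\le3\beta$ and $0\le l,h\le\lfloor n_0/N\rfloor$, none of which involves a total lag above $n_0/2$. The filters may depend on the data up to time $(2\nu-2)n_0$. With probability at least $1-4qF\rho^{N/16}-(np)^{-2}$, all $F$ estimates computed on $T_\nu$ satisfy*
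$$
|\widehat{\mathcal L}-\mathcal L|\le C\sqrt{N/n},
$$
*where $\mathcal L$ is evaluated with the filters held fixed.*

**Theorem 3.7 (entrywise estimation without sparsity).** *Assume Condition 3.1, and Condition 3.2 for every component.*

*(a) With probability at least $1-(np)^{-1}$, the basic estimator satisfies*
$$
\max_{j,k}|\widehat A_{jk}-A_{jk}|\le C\sqrt{\frac{\log(np)}n}.
$$

*(b) If Step 3 uses $N\le N_0$ blocks, then for each $(j,k)$, with probability at least $1-8q\rho^{N/16}-(np)^{-1}$,*
$$
|\widehat A_{jk}-A_{jk}|\le C\big(\sqrt{N/n}+\delta^{(q-2)/2}\big).
$$

When $q\ge5$ and $\log(np)\le n^{(q-4)/(q-2)}$, part (b) gives uniformly valid confidence intervals of length $O(n^{-1/2})$ for a single coefficient, at any fixed level.

**Corollary 3.8 (graph selection).** *Under the conditions of Theorem 3.7, let $\varepsilon\ge C\delta$, with $C$ from part (a), and let $\widehat G:=\{(j,k):|\widehat A_{jk}|>\varepsilon\}$. Then*
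$$
P\big(G_{2\varepsilon}\subseteq\widehat G\subseteq G_o\big)\ge1-(np)^{-1}.
$$

If $G_o=G_{2\varepsilon}$, this is exact recovery. That assumption would limit each row to $c^2/(4\varepsilon^2)$ nonzero entries, so it is itself a form of sparsity. The corollary does not need it: the weak edges may be arbitrarily many and may carry most of the norm of each row.

**Theorem 3.9 (no enumeration).** *Assume Conditions 3.1 and 3.3 with $q=4$. There are $\tau$ and $\gamma$, depending only on $(c,\kappa)$, for which the two-pass estimator satisfies Theorem 3.7(a).*

**Theorem 3.10 (one non-Gaussian component).** *Assume Condition 3.1, and Condition 3.2 for component $k$ only. With probability at least $1-(np)^{-1}$, the single-column estimator satisfies*
$$
\max_j|\widehat A_{jk}-A_{jk}|\le C\delta^{(q-2)/(q-1)} .
$$

The next theorem shows that the rate in Theorem 3.7(a) cannot be improved in general when $p\ge n$, and that non-Gaussianity cannot be dropped.

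**Theorem 3.11 (lower bounds).** *Let the process be stationary, let all the variables $U_j^{(t)}$ be i.i.d., and take suprema over $\|A\|_2\le c$. Procedures may be randomized.*

*(a) Suppose that the errors have mean zero, variance at most one, and a density $f$ with $\mathrm{KL}\big(f(\cdot-x)\,\|\,f\big)\le Kx^2$ for all $x$. If $p\ge17$, every estimator satisfies*
$$
\sup_AP\Big(\max_{j,k}|\widehat A_{jk}-A_{jk}|\ge\frac\varepsilon2\Big)\ge\frac12,\qquad \varepsilon^2:=\min\Big\{c^2,\frac{\log(p-1)}{4K(n+1)}\Big\}.
$$

*(b) Suppose that the errors are $N(0,1)$ and $p\ge n+9$. For every estimator $\widehat A$ and every selector $\widehat G$, both*
$$
\sup_AP\big(|\widehat A_{12}-A_{12}|\ge c^3/20\big)\qquad\text{and}\qquad \sup_AP\big(G_{c^3/10}\subseteq\widehat G\subseteq G_o\text{ fails}\big)
$$
*are at least $\frac12-(n+1)/\sqrt{p-n-8}$.*

The divergence condition in (a) holds whenever $(\log f)''$ is bounded, as it is for logistic and Student densities. Part (b) covers a graph drawn from any posterior or fiducial distribution, including the EAS distribution.

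**Corollary 3.12 (the Gaussian law is the only exception).** *Fix $c\in(0,1)$. Let the process be stationary, and let the $U_j^{(t)}$ be i.i.d. from a fixed law with mean zero, positive variance and finite fourth moment. Suppose that $n\to\infty$, $n^2=o(p)$ and $\log p=o(n)$. Then there are estimators, allowed to depend on this law and on $c$, with*
$$
\sup_{\|A\|_2\le c}P\Big(\max_{j,k}|\widehat A_{jk}-A_{jk}|>\varepsilon\Big)\to0\qquad\text{for every }\varepsilon>0
$$
*if and only if the law is not Gaussian.*

### 3.3 Standalone supporting results

Two ingredients do not involve the VAR model. The first describes the functions $g_j$.

**Lemma 3.13.** *Let $EU_j=0$ and $E|U_j|^q\le1$.*

*(a) Inequality (2.2) holds for $|s|\le1$.*

*(b) If $U_j$ is neither Gaussian nor constant, then $g_j(\tau)\neq0$ for some arbitrarily small values of $\tau>0$.*

*(c) If $q=4$ and $E|U_j|^5\le1$, then $|g_j(s)+\mathrm i\kappa_js^3/16|\le C's^4$ for $|s|\le1$, where $C'$ is an absolute constant.*

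The second extends the classical median-of-means bound to dependent blocks. It needs neither a mixing condition nor gaps between the blocks.

**Lemma 3.14.** *Let $\xi_b$, $b\in\mathbb Z$, be independent random elements. For $b=1,\dots,N$, let $V_b$ be a function of $(\xi_{b'})_{b'\le b}$ with mean $\mu$. Put $V_b^{[m]}:=E(V_b\mid\xi_{b-m+1},\dots,\xi_b)$ and $V_b^{[0]}:=\mu$. If $E(V_b-V_b^{[m]})^2\le\sigma^2\rho^m$ for all $b$ and all $m\ge0$, then*
$$
P\big(|\operatorname{median}(V_1,\dots,V_N)-\mu|>K_\rho\sigma\big)\le\rho^{N/16},
$$
*where $K_\rho$ depends only on $\rho$.*

## 4 Concluding remarks

Williams, Xie and Hannig (2019) suggested that a scalable method should aim at the non-negligible part of a graph. For contractive VAR(1) models with independent, uniformly non-Gaussian errors and four moments, the edges above any fixed size can be selected from $O(\log p)$ observations with no structure imposed on the remaining edges. With Gaussian errors, edges of size $c^3/10$ already require at least of order $\sqrt p$ observations.

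The results have several limits. The spectral norm bound enters through (2.1), and the proofs do not cover matrices that only have spectral radius below one. The estimators use $(c,q,\tau,\gamma)$, their constants are conservative, and we have not studied them numerically. We do not claim that Theorem 3.10 or Theorem 3.11(b) is sharp. We also have not built a calibrated fiducial distribution on graphs from the contrast (2.3).

## 5 Appendix

We prove the theorems and corollaries first, and then the lemmas. The upper bounds are trivial for $\delta>\delta_0$, since $|A_{jk}|\le1$. We therefore assume $\delta\le\delta_0$, choosing first $C_1$ large and then $\delta_0$ small.

**Proof of Theorem 3.7.** By Lemma 3.4(c), Step 2 uses at most $(np)^C$ contrasts. Their shifts and lags are $O(\log(1/\delta))$, while the block length is of order $\delta^{-2}$. By Lemma 3.6, all of them are estimated to within $C\delta$ with probability at least $1-2(np)^{-2}$. On this event,
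$$
\max_k\sup_{v\in\mathcal K}|\widehat Q_k(v)-Q_k(v)|\le C\delta(1+2\beta R/\lambda)\le C\lambda .
$$

Let $v^*$ be the $\lambda$-flattening filter for series $k$ from Lemma 3.4(a). By (2.5), it has no lag above $L$ and at most $R^2/\lambda^2$ nonzero entries. Hence $\|v^*\|_1\le2\beta R/\lambda$ and $v^*\in\mathcal K$. Since $Q_k(v^*)\le C_q\lambda$ by Lemma 3.5, we get
$$
Q_k(\widehat v_k)\le C\lambda\qquad\text{for all }k. \tag{5.1}
$$
By Lemma 3.4(b), the second part of Lemma 3.5 applies. Thus $\|r_k(\widehat v_k)\|_\infty\le C\lambda$ for all $k$.

Fix $k$. Write $r:=r_k(\widehat v_k)$ and $y_{h,i}:=g_i(\tau r_{h,i})$, and define
$$
\alpha_k:=\sup\Big\{\Big|\sum_{h,i}w_{h,i}y_{h,i}\Big|:\ w\in\mathcal H_+,\ \|w\|_\rho\le1\Big\}.
$$
By (2.2) and $\tau\|r\|_2\le1$,
$$
\alpha_k\le\|y\|_2\le C_q\|r\|_\infty^{q-2}. \tag{5.2}
$$
Thus $\alpha_k\le C\delta^{(q-2)/2}$.

Formula (2.4) gives
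$$
\begin{aligned}
\mathcal L\big(X_j^{(t)},Z_k^{(t-1)}(\widehat v_k)\big)&=A_{jk}\,g_k(\tau)+\sum_{h\ge1}\sum_i(A^{h+1})_{ji}\,y_{h,i},\\
\mathcal L\big(X_k^{(t)},Z_k^{(t)}(\widehat v_k)\big)&=g_k(\tau)+\sum_{h\ge1}\sum_i(A^{h})_{ki}\,y_{h,i}.
\end{aligned}
$$
Each double sum has modulus at most $\beta\alpha_k$, because $\sum_h\rho^{-2h}c^{2h}\le\beta^2$. Suppose that both contrasts are estimated to within $e$. Since $|g_k(\tau)|\ge\gamma$,
$$
|\widehat A_{jk}-A_{jk}|\le\frac4\gamma(\beta\alpha_k+e)\qquad\text{whenever }\beta\alpha_k+e\le\gamma/2 . \tag{5.3}
$$

The filters $\widehat v_k$ depend only on the data up to time $4n_0$, so Lemma 3.6 applies on $T_3$. Taking $F=p^2+p$ and $N=N_0$ gives $e=C\delta$. This proves (a), since $q\ge4$. Taking $F=2$ gives $e=C\sqrt{N/n}$ and proves (b). ∎

**Proof of Corollary 3.8.** On the event in Theorem 3.7(a), $A_{jk}=0$ implies $|\widehat A_{jk}|\le\varepsilon$, and $|A_{jk}|>2\varepsilon$ implies $|\widehat A_{jk}|>\varepsilon$. ∎

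**Proof of Theorem 3.9.** Take $\tau\le\min\{1/R,\ \kappa(1-c^3)/(256C')\}$. By Lemma 3.13(c), Condition 3.2 holds for all $j$ with $\gamma:=\kappa\tau^3/32$, and
$$
\Big|\frac{g_j(\tau z)}{g_j(\tau)}-z^3\Big|\le\frac{2C'\tau^4|z|^3}{\gamma}\le\frac{1-c^3}4|z|^3\qquad(|z|\le1). \tag{5.4}
$$

On complex sequences $x=(x_h)_{h\ge1}$ define
$$
(Mx)_h:=\sum_{l\ge0}M_lx_{h+l},\qquad (M_l)_{ji}:=g_i\big(\tau(A^l)_{ji}\big)/g_i(\tau).
$$
Define $M^\circ$ in the same way, with entries $\big((A^l)_{ji}\big)^3$. The row and column sums of $|(A^l)_{ji}|^3$ are at most $c^{3l}$. By (5.4) and Schur's test, $M-M^\circ$ has norm at most $1/4$ on $\ell_2$, and $M$ has norm at most $2/(1-c^3)$ on both $\ell_2$ and $\ell_\infty$.

Let $J$ be the isometry $e_j\mapsto e_j\otimes e_j\otimes e_j$, applied at each lag, and let $(\mathcal Tx)_h:=A^{\otimes3}x_{h+1}$. Then $M^\circ=J'(I-\mathcal T)^{-1}J$ and $\|\mathcal T\|\le c^3$. The argument for (2.1) gives $\operatorname{Re}\langle x,M^\circ x\rangle\ge\|x\|_2^2/2$. Therefore $\operatorname{Re}\langle x,Mx\rangle\ge\|x\|_2^2/4$.

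It follows that there are $\omega>0$ and $\vartheta<1$, depending only on $c$, such that $I-\omega M$ has norm at most $\vartheta$ on $\ell_2$. For every $m\ge1$, the identity
$$
x=(I-\omega M)^mx+\omega\sum_{l<m}(I-\omega M)^lMx
$$
then yields
$$
\|x\|_\infty\le\vartheta^m\|x\|_2+C^m\|Mx\|_\infty . \tag{5.5}
$$

Apply this to $x_{h,i}:=g_i(\tau)r_{h,i}$, where $r:=r_k(v_k^\circ)$. By (2.4), the first-pass criterion is $Q_k(v_k^\circ)=\max_{h\le L,\,j}|(Mx)_{h,j}|$. The proof of (5.1) used only bounds on the sizes and lags of the dictionaries. So this maximum is at most $C\lambda$ for all $k$, with probability at least $1-2(np)^{-2}$.

The entries of $r$ beyond lag $L$ are at most $\rho^LR\le\lambda$ in absolute value. Hence $\|Mx\|_\infty\le C\lambda$, and (5.5) gives
$$
\gamma\|r\|_\infty\le C\vartheta^m+C^{m+1}\lambda .
$$
Choose a large constant $m$, and then $\delta_0$ small. Each $v_k^\circ$ is then $2\lambda_0$-flattening for series $k$.

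These filters depend only on the data up to time $2n_0$. The proof of Theorem 3.7(a) therefore applies with $\mathcal D_j=\{v_j^\circ\}$. The total failure probability is at most $6(np)^{-2}\le(np)^{-1}$. ∎

**Proof of Theorem 3.10.** By Lemmas 3.4(c) and 3.6, with probability at least $1-2(np)^{-2}$ all contrasts in (2.6) are estimated to within $C\delta/\lambda_1=C\lambda_1^{q-2}$. By (2.4), their population values are
$$
\sum_{h,i}(Bu)_{h,i}\,g_i\big(\tau r_k(v)_{h,i}\big).
$$
The set $\mathcal D(\lambda_1)$ contains a $2\lambda_1$-flattening filter for series $k$. For that filter, these values are at most $C\lambda_1^{q-2}$ in modulus, as in (5.2). With $r$ and $y$ defined from $\widehat v_k$ as in the proof of Theorem 3.7, we obtain
$$
\max_{u\in\mathcal D(\lambda_1)}\Big|\sum_{h,i}(Bu)_{h,i}\,y_{h,i}\Big|\le C\lambda_1^{q-2}. \tag{5.6}
$$

Define $x\in\mathcal H_+$ by $x_h:=\rho^{2h}\operatorname{Re}y_h$, so that $\langle w,x\rangle_\rho=\operatorname{Re}\sum_{h,i} w_{h,i}y_{h,i}$. Split $x=x^{(1)}+x^{(2)}$, where $x^{(1)}$ keeps the entries with $|r_{h,i}|>\lambda_1$. By (2.2), $\|x^{(2)}\|_\rho\le C_q\lambda_1^{q-2}$. Since $\|r\|_\rho\le R$, the support of $x^{(1)}$ satisfies (2.5) with $\eta=\lambda_1$.

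If $x^{(1)}\neq0$, apply Lemma 3.4(b) to $2\beta x^{(1)}/\|x^{(1)}\|_\rho$. By (2.1), the resulting $u\in\mathcal D(\lambda_1)$ satisfies
$$
\langle Bu,x\rangle_\rho\ge(\beta-\lambda_1)\|x^{(1)}\|_\rho-2\beta^2\|x^{(2)}\|_\rho .
$$
Together with (5.6), this gives $\|x\|_\rho\le C\lambda_1^{q-2}$. The same argument applies to $\operatorname{Im}y$, so $\alpha_k\le C\lambda_1^{q-2}$.

Inequality (5.3) uses Condition 3.2 only for component $k$. By Lemma 3.6 it holds for all $j$ with $e=C\delta$, with probability at least $1-2(np)^{-2}$. Since $\delta\le\lambda_1^{q-2}$, the theorem follows. ∎

**Proof of Theorem 3.11.** (a) Let $P_k$ correspond to $A=\varepsilon e_1e_k'$ for $k=2,\dots,p$, and let $P_0$ correspond to $A=0$. Add $U^{(-1)}$ to the data. Series $2,\dots,p$ have the same law in all these models. Given them, under $P_k$ the variables $X_1^{(t)}$ are independent with densities $f(\cdot-\varepsilon U_k^{(t-1)})$. Hence
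$$
\mathrm{KL}(P_k\|P_0)\le K(n+1)\varepsilon^2\le\tfrac14\log(p-1).
$$
Also $\log2\le\frac14\log(p-1)$. By Fano's inequality, any rule for identifying $k$ errs with probability at least $1/2$ for some $k$. An estimate with entrywise error below $\varepsilon/2$ identifies $k$, which proves (a).

(b) Let $f_1,\dots,f_{p-2}$ be a uniformly random orthonormal basis of the orthogonal complement of $e_1$ and $e_2$. Put
$$
a:=c/2,\qquad \theta:=\frac{a^3}{1+a^2}>\frac{c^3}{10},\qquad b^2:=(a^2-\theta^2)(1+a^2),
$$
and consider
$$
A^{[0]}:=a(e_2+f_2)f_1'+a\,e_1f_2',\qquad A^{[1]}:=a\,e_2f_1'+e_1(\theta e_2+bf_2)' .
$$
The nonzero singular values are $\sqrt2a$ and $a$ for $A^{[0]}$, and $a$ and $\sqrt{\theta^2+b^2}$ for $A^{[1]}$. All are at most $c$. Moreover, $A^{[0]}_{12}=0$ and $A^{[1]}_{12}=\theta$.

In both models the pairs $(X_2^{(t)},X_1^{(t+1)})$ are i.i.d. centered Gaussian, with variances $1+a^2$ and $1+a^2(1+a^2)$ and covariance $a^3$. Thus the first two observed series, denoted jointly by $Y$, have the same law in both models.

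Let $H_i:=(f_i'X^{(t)})_{t=0}^n\in\mathbb R^{n+1}$. The joint law of $Y$ and the $H_i$ does not depend on the basis. The vectors $H_3,\dots,H_{p-2}$ are independent, standard Gaussian, and independent of $(Y,H_1,H_2)$. So $\Omega:=\sum_{i\ge3}H_iH_i'$ is a Wishart matrix with $p-4$ degrees of freedom.

The last $p-2$ observed series equal $(H_1,\dots,H_{p-2})$ multiplied on the right by an independent Haar orthogonal matrix. Hence the data are obtained from
$$
\big(Y,\ \Omega+H_1H_1'+H_2H_2'\big)
$$
by a Markov kernel that is the same in both models.

The density of $\Omega$ is proportional to $\det(\Omega)^{(p-n-6)/2}e^{-\operatorname{tr}\Omega/2}$. Extended by zero, it is continuously differentiable on the symmetric matrices. Its logarithmic derivative in the direction $xx'$ is
$$
\tfrac12\big\{(p-n-6)\,x'\Omega^{-1}x-\|x\|_2^2\big\}.
$$
Since $\|x\|_2^2/(x'\Omega^{-1}x)\sim\chi^2_{p-n-4}$ (Muirhead 1982, Theorem 3.2.12), the expression in braces has mean zero and variance $2\|x\|_2^4/(p-n-8)$. Integrating along the translation gives
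$$
d_{\rm TV}(\Omega+xx',\ \Omega)\le\tfrac14\|x\|_2^2\sqrt{2/(p-n-8)} .
$$

Apply this twice, conditionally on $(Y,H_1,H_2)$, and use $E(\|H_1\|_2^2+\|H_2\|_2^2)\le9(n+1)/4$. In each model, the displayed pair is within total variation distance $(n+1)/\sqrt{p-n-8}$ of $(Y,\Omega)$. The law of $(Y,\Omega)$ is the same in both models.

Every test between the two models therefore has average error probability at least $\frac12-(n+1)/\sqrt{p-n-8}$. Applying this to the tests $1\{\widehat A_{12}>\theta/2\}$ and $1\{(1,2)\in\widehat G\}$ proves (b). ∎

**Proof of Corollary 3.12.** Multiplying the data by a constant does not change $A$. For a non-Gaussian law, rescale so that the fourth moment is one, choose $\tau$ and $\gamma$ by Lemma 3.13(b), and apply Theorem 3.7(a). For a Gaussian law, rescale to unit variance and apply Theorem 3.11(b). ∎

**Proof of Lemma 3.4.** (a) We use the usual contraction argument for variational inequalities (Lions and Stampacchia 1967). Let $\psi:=Be_k-e_k\in\mathcal H_+$, so that $\|\psi\|_\rho\le\beta$, and let $\omega:=1/(2\beta^2)$. By (2.1),
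$$
\|(I-\omega B)u\|_\rho^2\le(1-\omega+\omega^2\beta^2)\|u\|_\rho^2=(1-\omega/2)\|u\|_\rho^2 .
$$
Let $\mathcal S$ apply the map $x\mapsto\operatorname{sign}(x)(|x|-\omega\eta)_+$ to each entry. It is 1-Lipschitz on $\mathcal H_+$. Hence $v\mapsto\mathcal S\big(v+\omega(\psi-Bv)\big)$ is a contraction of $\mathcal H_+$ and has a fixed point $v$.

Put $r:=\psi-Bv$. The fixed point equation says that $|r_{h,j}|\le\eta$ for every entry, and that $r_{h,j}=\eta\operatorname{sign}(v_{h,j})$ wherever $v_{h,j}\ne0$. In particular $\langle v,r\rangle_\rho\ge0$, so
$$
\tfrac12\|v\|_\rho^2\le\langle v,Bv\rangle_\rho\le\langle v,\psi\rangle_\rho\le\beta\|v\|_\rho .
$$
Thus $v\in\mathcal V$ and $r=r_k(v)$. Finally, $\eta^2\sum_{v_{h,j}\ne0}\rho^{-2h}\le\|r\|_\rho^2\le R^2$, which is (2.5).

(b) Round each entry of $v$ toward zero, to a multiple of $\eta^2/(\beta R)$. The result $u$ lies in $\mathcal D(\eta)$, and (2.5) gives $\|u-v\|_\rho\le\eta/\beta$. Now use (2.1). The last claim follows from (a), because $r_k(u)-r_k(v)=B(v-u)$.

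(c) A member of $\mathcal D(\eta)$ has at most $R^2/\eta^2$ nonzero entries. Each has at most $p\log(R/\eta)/\log(1/\rho)$ possible positions and at most $4\beta^2R/\eta^2$ possible values. ∎

**Proof of Lemma 3.5.** Write $r:=r_k(v)$. The contrast is linear in its first argument. By (2.4), the term of $Q_k(v)$ indexed by $(h,j,u)$ is the modulus of
$$
r_{h,j}\,g_j(\tau)+\sum_{l\ge1}\sum_ir_{h+l,i}\,g_i\big(\tau\,r_j(u)_{l,i}\big). \tag{5.7}
$$
Since $\tau\|e_j+r_j(u)\|_2\le1$, inequality (2.2) shows that the moduli of the factors $g(\cdot)$ in (5.7) sum to at most $C_q$. This proves the first claim.

For the second claim, choose $(h,j)$ with $h\ge1$ and $|r_{h,j}|=\|r\|_\infty$. If $h>L$, then $\|r\|_\infty\le\rho^LR\le\lambda$. Otherwise, take $u\in\mathcal D_j$ that is $2\lambda_0$-flattening for series $j$. Since $q-1\ge3$,
$$
\sum_{l,i}\big|g_i\big(\tau\,r_j(u)_{l,i}\big)\big|\le C_q\|r_j(u)\|_\infty\le\gamma/2 .
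$$
So (5.7) has modulus at least $\gamma\|r\|_\infty/2$. ∎

**Proof of Lemma 3.6.** Let $t_0:=(2\nu-2)n_0$. Let $\widetilde X$ be the stationary process driven by $U^{(t)}$ for $t>t_0$ and by independent copies of the errors for $t\le t_0$. It is independent of the filters, and
$$
\|X^{(t)}-\widetilde X^{(t)}\|_2\le c^{t-t_0}\|X^{(t_0)}-\widetilde X^{(t_0)}\|_2\qquad(t\ge t_0).
$$
Both processes have expected squared norm at most $p/(1-c^2)$. By Markov's inequality, outside an event of probability $(np)^{-2}$, their norms at times $0,\dots,n$ are all at most $(np)^2$.

Only times $t\ge t_0+n_0/2$ enter the estimates, and each filter satisfies $\sum_h\|v_h\|_2\le R$. Replacing $X$ by $\widetilde X$ therefore changes every summand, and hence every median of means, by at most $C(np)^4c^{n_0/2}$. This is at most $1/n$, because $\log(np)\le\delta_0^2n$. It thus suffices to treat fixed filters and a stationary process.

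Let $Y_t$ be the real or imaginary part of $We^{\mathrm isZ}$ or of $e^{\mathrm isZ}$, where $W=X^{(t-l)}[u]$, $Z=X^{(t-h)}[v]$ and $|s|\le1$. The lag-$m$ blocks of $Bu$ and $Bv$ have Euclidean norm at most $R\rho^m$. Also, $E(U^{(t)}[w])^4\le3\|w\|_2^4$ for every $w$. By Hölder's inequality, replacing $U^{(t-m)}$ by an independent copy changes $Y_t$ in $L_2$ by at most
$$
d_m:=C\big(\rho^{m-l}1\{m\ge l\}+\rho^{m-h}1\{m\ge h\}\big),
$$
and $D:=\sum_md_m\le C$.

Let $\ell:=\lfloor n_0/N\rfloor$. Extend the blocks $I_1,\dots,I_N$ backward to blocks $I_b$, $b\le0$, of the same length. Let $\xi_b$ collect the errors in $I_b$, and let $V_b$ be the average of $Y_t$ over $I_b$. The Efron–Stein inequality, applied conditionally on $\xi_{b-m+1},\dots,\xi_b$, gives
$$
E\big(V_b-V_b^{[m]}\big)^2\le\sum_{t'\le\max I_{b-m}}\Big(\frac1\ell\sum_{t\in I_b}d_{t-t'}\Big)^2\le\frac D\ell\sum_{i>(m-1)\ell}d_i\le\frac{C\rho^m}\ell .
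$$
The last inequality uses $l,h\le\ell$.

By Lemma 3.14, each median is within $C\sqrt{N/n}$ of its target, except with probability $\rho^{N/16}$. Each pair involves at most $4q$ medians. The population numerators in (2.3) are bounded, and the denominators have modulus at least $1/2$. The claim follows because $N\le n/C$. ∎

**Proof of Lemma 3.13.** Let $\varphi$ be the characteristic function of $U_j$. On $[-1,1]$ we have $|\varphi|\ge1/2$, and the first $q$ derivatives of $\varphi$ are bounded by one. Thus $m_j=-\mathrm i\varphi'/\varphi$ has $q-1$ derivatives bounded in terms of $q$. Write $m_j=P+\Delta$, where $P$ is the Taylor polynomial of degree $q-2$ at zero. Then $P(0)=0$, and $|\Delta(s)|/|s|^{q-1}$ is bounded in terms of $q$.

Let $(\mathsf Df)(s):=f(s/2)$, so that $g_j=\prod_{m=1}^{q-2}(I-2^m\mathsf D)\,m_j$. The $m$th factor annihilates $s^m$, so the product annihilates $P$. This proves (a).

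For (b), suppose that $g_j$ vanishes on some interval $(0,s_0]$. Since $m_j(-s)=\overline{m_j(s)}$, it vanishes on $[-s_0,s_0]$. In the norm $\sup_{0<|s|\le s_0}|f(s)|/|s|^{q-1}$, the operator $2^m\mathsf D$ has norm at most $2^{m-q+1}<1$. Each factor $I-2^m\mathsf D$ is therefore injective, and $\Delta=0$ on $[-s_0,s_0]$.

So near zero, $\varphi$ is the exponential of a polynomial. A characteristic function that agrees near zero with an entire function agrees with it everywhere. By Marcinkiewicz's theorem, a characteristic function that is the exponential of a polynomial belongs to a Gaussian or constant variable. Both facts are in Lukacs (1970, Chapter 7). This proves (b).

For (c), five moments allow one more term in the expansion of $m_j$. That term is $-\mathrm i\kappa_js^3/6$, and the remainder is at most an absolute constant times $s^4$. The operator $(I-2\mathsf D)(I-4\mathsf D)$ multiplies $s^3$ by $3/8$. ∎

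**Proof of Lemma 3.14.** For $m\ge1$ let $\Delta_{b,m}:=V_b^{[m]}-V_b^{[m-1]}$. Then $E\Delta_{b,m}^2\le\sigma^2\rho^{m-1}$, and $V_b-\mu=\sum_m\Delta_{b,m}$ almost surely, by martingale convergence.

Let $E_{b,m}:=\{|\Delta_{b,m}|>K\sigma\rho^{m/4}\}$. This event depends only on $\xi_{b-m+1},\dots,\xi_b$, and its probability is at most $K^{-2}\rho^{m/2-1}$. Put $\theta:=\frac14\log(1/\rho)$. Choose $K$, depending only on $\rho$, so large that
$$
\sum_{m\ge1}e^{\theta m}P(E_{b,m})\le\theta/4 .
$$
Call $b$ *bad* if some $E_{b,m}$ occurs. If $b$ is not bad, then $|V_b-\mu|\le K\sigma/(1-\rho^{1/4})$. It remains to bound the probability that at least $N/2$ indices are bad.

On that event, take the largest bad index $b_1$ and an $m_1$ for which $E_{b_1,m_1}$ occurs. Next take the largest bad index $b_2\le b_1-m_1$, and continue in this way. The intervals $(b_i-m_i,b_i]$ are disjoint and cover all bad indices, so $\sum_im_i\ge N/2$.

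For any fixed family of disjoint intervals, the corresponding events are independent. A union bound over the families of total length at least $N/2$ bounds the probability by
$$
e^{-\theta N/2}\prod_{b=1}^N\Big(1+\sum_{m\ge1}e^{\theta m}P(E_{b,m})\Big)\le e^{-\theta N/4}=\rho^{N/16}.
$$
∎
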